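# Optimal Coding of Random Projections at High Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Two unit vectors with cosine similarity $\rho$ are mapped to $k$ Gaussian random projections, and each list of projections is compressed separately to $b$ bits per projection. For every fixed $b>0$, we determine in the limit $\rho\to1$ how much of the difference between the two lists can be retained, optimizing over all $k$ and all codes. The recoverable fraction of its variance is $1-2\cdot4^{-b}$ for $b\ge b_*\approx1.21$, and is linear in $b$ below $b_*$. This is also the retained fraction of the Fisher information for comparing the similarities of the two vectors to a query, at the point where both similarities vanish.

Consequently, in this limit, the lattice scheme of Krithivasan and Pradhan with time sharing has the optimal sum rate at every distortion. For the Fisher information about $\rho$ itself, we obtain the exact limiting efficiency $(4^b-2)^2/(16^b-2)$, within the class of periodic codes with independent dithers and for $b\ge5$.

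## 1 Introduction

Random projections reduce dimension, and quantizing them reduces storage further. Li, Mitzenmacher and Slawski [1] measured the cost of quantization by the Fisher information about the cosine similarity $\rho$. For a fixed scalar quantizer, they showed that this information has order $(1-\rho)^{-3/2}$ as $\rho\to1$. Unquantized projections give order $(1-\rho)^{-2}$. A fixed scalar quantizer therefore keeps a vanishing share of the information about near-duplicates.

This raises the question of what the best use of $b$ bits per projection achieves at high similarity. The information then lies in the small difference between the two lists of projections, which neither encoder sees. Lattice codes can convey this difference without conveying either list. The difficulty is to prove that no other code does better.

**Contributions.** Theorem 1 gives the exact limit, as $\rho\to1$, of the best accuracy with which the difference can be recovered. It holds at every fixed rate and places no restriction on the code. Theorem 2 gives the exact limit of the Fisher information about $\rho$ for dithered periodic codes with $b\ge5$. Both converses rest on a dimension-free lower bound for conditional mutual information (Lemma A.1).

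**Related work.** Separate compression of two positively correlated Gaussian sources is solved when the decoder wants their sum [2]. For their difference, Krithivasan and Pradhan [3] adapted the linear codes of Körner and Marton [4], and showed that lattices can outperform quantization followed by random binning. Wagner [5] proved that their scheme is within one bit of the rate region, and Yang and Xiong [6] refined the lower bounds. To our knowledge, the optimal sum rate was not known even in the limit $\rho\to1$. The achievability part of Theorem 1 is due to [3]; the converse is the new part.

Estimation from separately compressed samples goes back to Zhang and Berger [7] and Han and Amari [8]. Sharp results are known for:

- the global minimax risk of correlation estimation with interaction [9];
- inner products of independent Gaussian vectors [10];
- worst-case inner products with one vector uncompressed [11];
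- one-bit messages from binary sources [12].

Periodic quantizers for random projections were proposed by Boufounos [13].

Our converses use several known ideas. We condition on an intermediate variable that makes the messages independent, as in [5]. We also use de Bruijn's identity and the orthogonality behind Stam's inequality [14], and entropy dissipation along a diffusion [15]. The additional step is to run the diffusion whose invariant law is the conditional law of the source given one message.

**Notation.** Logarithms are natural unless a base is shown. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $L(y)=-\log(1-y)$.

## 2 Coded random projections, optimal efficiency, and implications

Let $x,x'$ be unit vectors with $\rho=\langle x,x'\rangle\in(0,1)$, and let $A$ have $k$ rows and i.i.d. $N(0,1)$ entries. The vectors $X=Ax$ and $Y=Ax'$ consist of $k$ i.i.d. standard normal pairs with correlation $\rho$. As in [1], the matrix $A$ is not used afterwards.

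A *$b$-bit code*, for real $b>0$, is a pair of measurable maps $f,g$ on $\mathbb R^k$ whose finite ranges have sizes with product at most $4^{kb}$. The messages are $U=f(X)$ and $V=g(Y)$. This covers scalar quantization, vector quantization, binning and unequal splits of the budget. Define the efficiency

$$\mathcal E=\frac{\mathbb E\,|\mathbb E[Y-X\mid U,V]|^2}{\mathbb E|Y-X|^2}.$$

Thus $1-\mathcal E$ is the smallest relative mean squared error for recovering $Y-X$. Let $\mathcal E^*(\rho,b)$ be the supremum of $\mathcal E$ over all $k$ and all $b$-bit codes.

Proposition 1 of [1] links squared error to Fisher information at zero similarity. A similar link holds here, for the task of deciding which of two stored vectors is closer to a query.

**Proposition 1.** *Let $z$ be a unit vector with $\langle z,x'\rangle=-\langle z,x\rangle=\theta/2$. At $\theta=0$, the Fisher information about $\theta$ is $k/(2(1-\rho))$ in $(Az,X,Y)$, and $\mathcal E$ times this in $(Az,U,V)$.*

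Put
$$\beta(y)=\frac1{2y}-1-\log\frac1y .$$
This function decreases on $(0,\frac12]$, with $\beta(\frac1{2e})>0>\beta(\frac12)$. It therefore has a unique zero $y_*\in(\frac1{2e},\frac12)$. Define $b_*$ by $4^{-b_*}=y_*$, so that $y_*\approx0.1867$ and $b_*\approx1.211$. Let

$$\Psi(b)=\begin{cases}(1-2y_*)\,b/b_*,& b\le b_*,\\ 1-2\cdot4^{-b},& b\ge b_*.\end{cases}$$

**Theorem 1.** *For all $b>0$ and $\rho\in(0,1)$,*
$$\Psi(b)\ \le\ \mathcal E^*(\rho,b)\ \le\ \left(\sqrt{\frac{1-\rho}{1+\rho}}+\frac1\rho\sqrt{\Psi\Big(b+\tfrac12\log_2\tfrac1\rho\Big)}\right)^2 .$$
*In particular, $\lim_{\rho\to1}\mathcal E^*(\rho,b)=\Psi(b)$ for every $b>0$.*

**The price of separate encoding.** An encoder that saw $Y-X$ and sent $b$ bits per projection would reach efficiency $1-4^{-b}$. For $b\ge b_*$, separate encoders lose exactly half a bit each in the limit. This is the one bit left open in [5], and Theorem 1 shows that it is necessary.

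**The trade-off between $k$ and $b$.** The limiting efficiency per bit, $\Psi(b)/b$, is about $0.518$ for $b\le b_*$ and decreases strictly afterwards. Below $b_*$, an optimal strategy is to discard projections until about $1.21$ bits are available for each remaining one. For inner products of independent vectors, the analogous threshold is $0.906$ bits [10].

**Estimating $\rho$.** A code is *periodic* if each of $f,g$ is invariant under some full-rank lattice of translations. In its *dithered* version, $U=f(X+D_1)$ and $V=g(Y+D_2)$. The dithers are uniform on the respective tori, and independent of each other and of $(X,Y)$. The cells within a period are arbitrary.

Let $\mathcal I^*(\rho,b)$ be the supremum, over all $k$ and all dithered periodic $b$-bit codes, of the Fisher information about $\rho$ in $(U,V,D_1,D_2)$ divided by that in $(X,Y)$.

**Theorem 2.** *For every $b\ge5$, the dithered periodic codes satisfy*
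$$\lim_{\rho\to1}\mathcal I^*(\rho,b)=\frac{(4^b-2)^2}{16^b-2}.$$

At five bits this limit exceeds $0.996$. For a fixed scalar quantizer as in [1], the corresponding limit is zero.

## 3 Conclusion

In the high-similarity limit, lattice codes are optimal among all codes for recovering the difference of two lists of projections. Three questions remain open here: the exact optimum at fixed $\rho<1$, the full rate region beyond the sum rate, and whether Theorem 2 holds for unrestricted codes or smaller $b$.

# Proofs

## A Preparations

**Lemma A.1.** *Let $U$ be a random variable, let $V$ take finitely many values, and let $S\in\mathbb R^k$ have a smooth positive conditional density $\pi_U$ given $U$. Suppose that $h_v(u,x)=\mathbb P(V=v\mid U=u,S=x)$ is smooth in $x$ with bounded gradient. For a bounded $\mathbb R^k$-valued $m=m(U,V)$, put $\varphi(u,x)=\sum_v m(u,v)h_v(u,x)$. With derivatives taken in $x$ and evaluated at $(U,S)$, define*
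$$J=\mathbb E|\nabla\log\pi_U|^2,\quad M=\mathbb E|m|^2,\quad q=\mathbb E|\varphi|^2,\quad \gamma=\mathbb E\|\nabla\varphi\|^2,\quad c=\mathbb E\operatorname{div}\varphi .$$
*If $J<\infty$ and $c\ne0$, then $c^2\le Jq$, $c^2\le k\gamma$, and*
$$I(S;V\mid U)\ \ge\ \frac{c^4}{2Jq\gamma}\,L\Big(\frac qM\Big)\ \ge\ \frac{c^2}{2\gamma}\,L\Big(\frac{c^2}{JM}\Big).\tag{1}$$

*Proof.* Integration by parts gives $c=-\mathbb E\langle\nabla\log\pi_U,\varphi\rangle$. Both bounds on $c^2$ follow from Cauchy–Schwarz. The second inequality in (1) holds because $L(y)/y$ is increasing.

For each $u$, let $P_t$ be the symmetric Markov semigroup with generator $\Delta+\nabla\log\pi_u\cdot\nabla$ [15]. It preserves $\pi_u$ and constants, and its Dirichlet form is $\int|\nabla h|^2\pi_u$. Put $h_v^t=P_th_v$ and $\varphi^t=P_t\varphi$.

The quantity $\sum_v\mathbb E[h_v^t\log h_v^t]$ starts at $-H(V\mid U,S)$. By Jensen's inequality it never falls below $-H(V\mid U)$. The entropy dissipation identity therefore gives
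$$I(S;V\mid U)\ge\int_0^\infty\mathcal D(t)\,dt,\qquad \mathcal D(t)=\sum_v\mathbb E\frac{|\nabla h_v^t|^2}{h_v^t}.$$
To justify this near zeros of $h_v$, apply the identity to $h_v+\delta$ and let $\delta\downarrow0$.

Let $C(t)=\mathbb E\operatorname{div}\varphi^t$. Since $\sum_v\nabla h_v^t=0$,
$$C(t)=\sum_v\mathbb E\langle m(U,v)-\varphi^t,\nabla h_v^t\rangle .$$
Cauchy–Schwarz and the invariance of $\pi_u$ yield $C(t)^2\le\mathcal D(t)\,(M-\mathbb E|\varphi^t|^2)$.

The spectral measure $\nu$ of $\varphi$ for the negative generator has mass $q$ and first moment $\gamma$. Hence $\mathbb E|\varphi^t|^2\ge qe^{-2\lambda t}$ with $\lambda=\gamma/q$. Expanding a geometric series, we obtain
$$I(S;V\mid U)\ge\sum_{n\ge1}\frac{q^{n-1}}{M^n}\int_0^\infty C_n(t)^2\,dt,\qquad C_n(t)=e^{-(n-1)\lambda t}C(t).\tag{2}$$

Now $C(t)=-\mathbb E\langle\nabla\log\pi_U,P_t\varphi\rangle=\int e^{-rt}\sigma(dr)$ for a signed spectral measure $\sigma$. It satisfies $\int\psi\,d|\sigma|\le(J\int\psi^2d\nu)^{1/2}$ for every $\psi\ge0$. By Minkowski's inequality in $L^2(0,\infty)$,
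$$\|C_n'\|_{L^2}\le\int\sqrt{\frac{r+(n-1)\lambda}{2}}\;|\sigma|(dr)\le\sqrt{\frac{nJ\gamma}2}.$$
By (2), $C_n\in L^2$. Thus $c^2=-2\int C_nC_n'\le2\|C_n\|_{L^2}\|C_n'\|_{L^2}$, which gives $\int C_n^2\ge c^4/(2nJ\gamma)$. Substituting this in (2) proves (1). ∎

**Lemma A.2.** *Let $M>0$ and $\tau_*\ge0$. On $(0,\tau_*)$, let $p$ be continuous and let $Q,I$ be continuously differentiable, with*
$$0<p\le Q\le\frac M2,\qquad Q'\ge\frac1k,\qquad I'\ge\frac1{2(M-Q)},\qquad I\ge\frac pQ\cdot\frac{L(Q/M)}{2Q'} .$$
*If $\bar I\ge0$ is an upper bound for $I$, then for every $y_0\in(0,y_*]$,*
$$\frac12\int_0^{\tau_*}\frac{d\tau}{p}+\bar I\ \ge\ \frac{\tau_*}{2y_0M}-\frac k2\,\beta(y_0).$$

*Proof.* Let $G(y)=0$ for $y\le y_*$, and $G(y)=y/y_*-1-\log(y/y_*)$ otherwise. On $(0,\frac12]$ put $w=G/L$. Then $w(\frac12)=1$, because $\beta(y_*)=0$. Moreover,
$$w'L+\frac w{1-y}=G'=\Big(\frac1{y_*}-\frac1y\Big)_+ .\tag{3}$$

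We claim that
$$0\le w'L\le 1/y .\tag{4}$$
Only $y\in[y_*,\frac12]$ needs attention. There $G-L$ is convex, negative at $y_*$ and zero at $\frac12$, so $G\le L$. The function $w'L^2=G'L-GL'$ vanishes at $y_*$ and has derivative $L/y^2-G/(1-y)^2\ge0$. This proves the lower bound. Using $L\le y/(1-y)$ in (3) gives the upper bound:
$$y\,w'L\le\frac y{y_*}-1-G=\log\frac y{y_*}\le\log\frac1{2y_*}<1 .$$

Now set $y=Q(\tau)/M$. Since $0\le w\le1$,
$$\bar I\ge\int_0^{\tau_*}\frac d{d\tau}\big(w(y)I\big)\,d\tau\ge\frac1{2M}\int_0^{\tau_*}\Big(\frac pQ\,w'L+\frac w{1-y}\Big)d\tau .$$
Because $Q/p\ge1$, (4) implies $\frac Qp\cdot\frac1y+\frac pQw'L\ge\frac1y+w'L$. Together with (3), this shows
$$\frac12\int_0^{\tau_*}\frac{d\tau}p+\bar I\ge\frac1{2M}\int_0^{\tau_*}\max\Big(\frac1y,\frac1{y_*}\Big)d\tau .$$
The last integrand is at least $1/y_0-\zeta(y)$, where $\zeta(y)=(1/y_0-\max(1/y,1/y_*))_+$. Finally, $d\tau/M\le k\,dy$ and $\int_0^{1/2}\zeta=\beta(y_0)-\beta(y_*)=\beta(y_0)$. ∎

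The next lemma is the scheme of [3], in a form that serves both theorems.

**Lemma A.3.** *Rescale $X,Y$ by $(1-\rho)^{-1/2}$, so that $Z=Y-X\sim N(0,2I_k)$. Let $s>0$ and $4^b>2+2/s$. For large $k$ there is a dithered periodic $b$-bit code whose decoder outputs a vector of norm $O(\sqrt k)$ that, with probability $1-o(1)$, equals*
$$\hat Z=Z+e_2-e_1 .$$
*Here $e_1,e_2$ are i.i.d., centered, and independent of $(X,Y)$. Each is a periodic function of its encoder's dithered input. Moreover, $\mathbb E|e_i|^2=ks$, $|e_i|^2/k\to s$ in probability, and all but $o(k)$ eigenvalues of $\operatorname{Cov}(e_i)$ equal $s+o(1)$.*

*Proof.* There are lattices $\mathcal L\subset\mathbb R^k$ whose Voronoi cells have second moment $ks$ and satisfy $\operatorname{vol}(\mathcal L)^{2/k}\to2\pi es$ [16]. Let $[\cdot]$ denote rounding to $\mathcal L$. Put $e_1=[X+D_1]-X-D_1$, and define $e_2$ likewise. The dithers make these errors uniform on the cell, independent of each other and of $(X,Y)$.

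Let $\lambda_j$ be the eigenvalues of $\operatorname{Cov}(e_i)$. The Gaussian maximum-entropy bound gives $\sum_j(\lambda_j/s-1-\log(\lambda_j/s))=o(k)$. This proves the eigenvalue claim, and also $\mathbb E\langle e_1,e_2\rangle^2=o(k^2)$.

Comparing volumes shows that $\mathbb P(|e_i|^2\le k(s-\eta))\to0$ for each $\eta>0$. Since the mean is $ks$, we get $|e_i|^2/k\to s$. Hence $\hat Z$ lies, with probability $1-o(1)$, in the centered ball $\mathcal B$ of squared radius $k(2+2s)(1+\eta)$.

Choose a prime $N$ between $2^{kb-1}$ and $2^{kb}$, and a uniformly random homomorphism $\chi:\mathcal L\to\mathbb Z_N$. The messages are $\chi([X+D_1])$ and $\chi([Y+D_2])$, with period lattice $N\mathcal L$. The decoder knows the coset $\hat Z+\mathcal L=D_1-D_2+\mathcal L$ and the value $\chi(\hat Z+D_2-D_1)$.

The coset has $\operatorname{vol}(\mathcal B)/\operatorname{vol}(\mathcal L)$ points in $\mathcal B$ on average, which is $o(N)$ for small $\eta$. When it has fewer than $N$, no two of them differ by an element of $N\mathcal L$, since $\mathcal B$ is convex. Each wrong candidate then has the correct hash with probability $1/N$. The decoder outputs the unique matching candidate, or zero if there is no unique one. Its error probability is $o(1)$, and we fix a $\chi$ for which this holds. ∎

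## B Proof of Proposition 1

Given $(X,Y)$, the vector $Az$ is Gaussian with mean $\theta(Y-X)/(2(1-\rho))$ and covariance $(1-\theta^2/(2(1-\rho)))I_k$. At $\theta=0$ it is independent of $(X,Y)$, and the score is $\langle Az,Y-X\rangle/(2(1-\rho))$. The score of $(Az,U,V)$ is the conditional expectation of this, which replaces $Y-X$ by $\mathbb E[Y-X\mid U,V]$. Taking second moments proves the claim. ∎

## C Proof of Theorem 1

**Lower bound.** In Lemma A.3, estimate $Z$ by the decoder's output divided by $1+s$. The efficiency is at least $1/(1+s)-o(1)$, and some fixed values of the dithers do at least as well. For $b\ge b_*$, let $s\downarrow2/(4^b-2)$ to obtain $1-2\cdot4^{-b}$. For $b<b_*$, use a $b_*$-bit code on $\lfloor kb/b_*\rfloor$ coordinates.

**Upper bound.** Fix a code and put $R=\log4^b$. We may assume $\sqrt{\mathcal E}>\delta:=\sqrt{(1-\rho)/(1+\rho)}$. Let $\mathcal E_0=\rho^2(\sqrt{\mathcal E}-\delta)^2$.

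*Step 1: a path from $X$ to $Y$.* Let $\varepsilon=2\log(1/\rho)$. Consider the stationary process
$$dS_\tau=-\tfrac\varepsilon2S_\tau\,d\tau+dB_\tau,\qquad X=\sqrt\varepsilon\,S_0,\quad Y=\sqrt\varepsilon\,S_1 .$$
It is reversible, and $U,V$ are independent given $S_\tau$.

For $0<\tau<1$, let $a_1$ be the gradient in $x$ of $\log\mathbb P(U=u\mid S_\tau=x)$, evaluated at $(U,S_\tau)$. Define $a_2$ from $V$ in the same way, and put $J_i(\tau)=\mathbb E|a_i|^2$. Then $\mathbb E[a_i\mid S_\tau]=0$, and de Bruijn's identity gives
$$H(U\mid S_\tau)=\frac12\int_0^\tau J_1,\qquad H(V\mid S_\tau)=\frac12\int_\tau^1J_2 .$$

Let $I_1(\tau)=I(S_\tau;V\mid U)=H(V\mid U)-H(V\mid S_\tau)$ and $I_2(\tau)=I(S_\tau;U\mid V)$. In particular, $I_1'=J_2/2$. The conditional density of $S_\tau$ given the $i$th message has score $a_i-\varepsilon S_\tau$, with second moment $1/p_i:=J_i+\varepsilon k$. For every $\tau\in[0,1]$, therefore,
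$$kR\ge H(U\mid V)+H(V\mid U)=\Big(\frac12\int_0^\tau\frac1{p_1}+I_1(\tau)\Big)+\Big(\frac12\int_\tau^1\frac1{p_2}+I_2(\tau)\Big)-\frac{\varepsilon k}2 .\tag{5}$$

*Step 2: the estimate along the path.* Let $m$ be the positive multiple of $\mathbb E[Y-X\mid U,V]$ for which
$$M=\mathbb E|m|^2=1/(k\mathcal E_0).$$
Let $\varphi_1=\mathbb E[m\mid U,S_\tau]$ and $\varphi_2=\mathbb E[m\mid V,S_\tau]$. Put $q_i(\tau)=\mathbb E|\varphi_i|^2$ and $c_i(\tau)=\mathbb E\operatorname{div}\varphi_i$.

The process $\varphi_1$ is a bounded martingale. Hence $q_1$ is continuous on $[0,1]$, $q_1(1)=M$, and $q_1'=\mathbb E\|\nabla\varphi_1\|^2$. Differentiating the Gaussian transition kernel shows that $e^{-\varepsilon\tau/2}\nabla\varphi_1$ is also a martingale on $[0,1)$. Thus $q_1$ is convex and $c_1(\tau)=e^{\varepsilon\tau/2}c_1(0)$. The same statements hold for $\varphi_2$ in reversed time.

At the endpoints, differentiating the kernel gives
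$$c_1(0)=\frac{\rho\sqrt\varepsilon}{1-\rho^2}\,\mathbb E\langle m,Y-\rho X\rangle,\qquad c_2(1)=\frac{\rho\sqrt\varepsilon}{1-\rho^2}\,\mathbb E\langle m,X-\rho Y\rangle .$$
The two vectors paired with $m$ are $\pm\frac{1+\rho}2(Y-X)+\frac{1-\rho}2(X+Y)$. We also have
$$\mathbb E\langle m,Y-X\rangle=\sqrt{2kM(1-\rho)\mathcal E},\qquad|\mathbb E\langle m,X+Y\rangle|\le\sqrt{2kM(1+\rho)} .$$
Since $\varepsilon\ge2(1-\rho)$, it follows that
$$|c_i(\tau)|\ge\sqrt{kM}\,\rho\,(\sqrt{\mathcal E}-\delta)=1 .$$

Lemma A.1 now yields
$$p_1\le q_1,\qquad q_1'\ge\frac1k,\qquad I_1\ge\frac{p_1}{q_1}\cdot\frac{L(q_1/M)}{2q_1'} .\tag{6}$$
Next, $c_1=\mathbb E\langle m-\varphi_1,a_2\rangle$, so $1\le(M-q_1)J_2$. In the same way, $1\le(M-q_2)J_1$. Therefore
$$I_1'\ge\frac1{2(M-q_1)},\qquad p_1\le\min(q_1,M-q_2)=q_1-K,\tag{7}$$
where $K=(q_1+q_2-M)_+$. The mirror images of (6) and (7) hold for the second message.

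*Step 3: where to split the path.* The function $K$ is continuous and convex. Define
$$\kappa_1(\tau)=\min_{[0,\tau]}K,\qquad\kappa_2(\tau)=\min_{[\tau,1]}K,\qquad r_i=q_i-\kappa_i .$$
By convexity, at least one of $\kappa_1(\tau),\kappa_2(\tau)$ equals $K(\tau)$. Hence $r_1+r_2\le M$. The $r_i$ are continuous and nonnegative, and $r_1(0)=r_2(1)=0$. So there is $\tau_*\in[0,1]$ with $r_1(\tau_*)=r_2(\tau_*)\le M/2$.

On $(0,\tau_*)$, put $Q=q_1-\kappa_1(\tau_*)$. By (7), $p_1\le Q\le\min(q_1,M/2)$. Since $L(y)/y$ is increasing, (6) and (7) show that $(p_1,Q,I_1)$ satisfies the hypotheses of Lemma A.2, with $\bar I=I_1(\tau_*)$. The second message satisfies them on $(\tau_*,1)$ in reversed time.

*Step 4: conclusion.* Apply Lemma A.2 to both brackets of (5) at $\tau=\tau_*$. With $R'=R+\log(1/\rho)$, we obtain
$$R'\ge\frac{\mathcal E_0}{2y_0}-\beta(y_0)\qquad\text{for all }y_0\in(0,y_*].$$
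Take $y_0=\min(y_*,e^{-R'})$. If $e^{-R'}\le y_*$, this gives $\mathcal E_0\le1-2e^{-R'}$. Otherwise it gives $\mathcal E_0\le2y_*R'=(1-2y_*)R'/\log(1/y_*)$. In both cases $\mathcal E_0\le\Psi(b+\frac12\log_2\frac1\rho)$, which is the assertion. ∎

## D Proof of Theorem 2

Rescale the inputs by $(1-\rho)^{-1/2}$ as in Lemma A.3, keeping the scale and the code fixed when differentiating in $\rho$. Let $F$ be $(1-\rho)^2$ times the Fisher information of the code, and put $s=2/(4^b-2)$.

For unquantized data, $F/k=(1+\rho^2)/(1+\rho)^2\to\frac12$. Also,
$$\frac{2}{2+4s+s^2}=\frac{(4^b-2)^2}{16^b-2}.$$
It therefore suffices to show that the infimum of $v=k/F$ tends to $v_s=2+4s+s^2$.

**Achievability.** Apply Lemma A.3 with any $\tilde s>s$ and a rate slightly below $b$. Let $\Pi$ project onto the $k-o(k)$ eigenvectors specified there. Each encoder appends $|\Pi e_i|^2$, rounded to an integer and capped at $2k\tilde s$. This preserves periodicity and costs $O(\log k)$ bits. Appending such local statistics is an idea from [8].

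With probability $1-o(1)$, the decoder can compute, up to a bounded error,
$$T_0=\tfrac12\big(|\Pi\hat Z|^2-|\Pi e_1|^2-|\Pi e_2|^2\big)=\tfrac12|\Pi Z|^2+\langle\Pi Z,e_2-e_1\rangle-\langle\Pi e_1,e_2\rangle .$$
The three terms are uncorrelated, so $\operatorname{Var}T_0=k(v_{\tilde s}+o(1))$. Let $\mathcal S$ be $(1-\rho)$ times the score of $(X,Y)$. Then $\operatorname{Cov}(T_0,\mathcal S)=-k+o(k)$.

Every square-integrable statistic $\hat T$ of the decoder satisfies $F\ge2\mathbb E[\hat T\mathcal S]-\mathbb E\hat T^2$. Take the decoded value of $-(T_0-\mathbb ET_0)/v_{\tilde s}$, clipped at $\pm n\sqrt k$. For fixed $n$, decoding errors change this bound by $o(k)$. Because $\mathbb E\mathcal S^4=O(k^2)$, the loss from clipping is at most $k$ times a quantity that vanishes as $n\to\infty$. Thus $\liminf_k F/k\ge1/v_{\tilde s}$. Let $\tilde s\downarrow s$.

**Converse.** Consider any sequence of dithered periodic $b$-bit codes with $\rho\to1$ and arbitrary $k$. Since $b\ge5$, we have $s<0.002$. We may assume $v\le v_s\le2.01$, and must show $v\ge v_s-o(1)$.

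*Step 1: reformulation.* The dithered inputs $\xi_1,\xi_2$ are independent and uniform on their tori, and independent of $(X,Y)$. Take independent Brownian motions $B^1,B^2$ and an independent $S\sim N(0,\Lambda I_k)$, where $\Lambda=\rho/(1-\rho)\to\infty$. Put
$$W=(U,V),\qquad O_\tau=(\xi_1+B^1_\tau,\ \xi_2+B^2_\tau),\qquad\tilde O_\tau=O_\tau+(S,S).$$
The decoder's observation has the law of $(W,\tilde O_1)$.

Let $h_\tau(w,\cdot)$ and $\tilde h_\tau(w,\cdot)$ be the conditional probabilities of $W=w$ given $O_\tau$ and $\tilde O_\tau$. Both are Gaussian smoothings of an indicator, and $h_\tau$ is a product over the two tori. With $\nabla_i$ the gradient on the $i$th torus, define
$$a_i(\tau)=\nabla_i\log h_\tau(W,O_\tau),\qquad\tilde a_i(\tau)=\nabla_i\log\tilde h_\tau(W,\tilde O_\tau)=\mathbb E[a_i(\tau)\mid W,\tilde O_\tau].$$
Define $s_i(\tau)$ and $u_i(\tau)$ by
$$\mathbb E|a_i|^2=\frac k{\tau+s_i},\qquad\mathbb E|\tilde a_i|^2=\frac k{u_i}.$$

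Gaussian smoothing gives $s_i\ge0$. We use the standard identities $\mathbb E[a_ia_i^\top]=-\mathbb E\nabla_ia_i$ and $\frac d{d\tau}\mathbb E|a_i|^2=-\mathbb E\|\nabla_ia_i\|^2$ [17]. They imply
$$\frac{k}{(\tau+s_i)^2}\le\|\mathbb E[a_ia_i^\top]\|^2\le\frac{k(1+s_i')}{(\tau+s_i)^2}.\tag{8}$$
In particular, $s_i$ is nondecreasing.

*Step 2: a variance bound.* We show that, uniformly in $\tau_0\in(0,1)$,
$$v+o(1)\ge\int_0^{\tau_0}(2\tau+s_1+s_2)\,d\tau+\frac{(\tau+s_1)(\tau+s_2)}{\sqrt{(1+s_1')(1+s_2')}}\bigg|_{\tau=\tau_0}+\int_{\tau_0}^1(u_1+u_2)\,d\tau .\tag{9}$$

The scaled score of the observation is $\nabla_1\!\cdot\!\nabla_2\tilde h_1/\tilde h_1$. Let $T$ be this score divided by $F$, so that $\mathbb ET^2=v/k$. Let $T_\tau(W,O_\tau)$ be the conditional expectation of $T$ given $\xi_1,\xi_2$ and the Brownian motions up to time $\tau$. Let $\tilde T_\tau(W,\tilde O_\tau)$ be the conditional expectation when $S$ is given as well.

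Gaussian smoothing is self-adjoint and commutes with derivatives. Hence $\sum_w\int T_\tau\,\nabla_1\!\cdot\!\nabla_2h_\tau=1$, and the same holds with tildes. For $\{i,j\}=\{1,2\}$, the product form of $h_\tau$ and integration by parts give
$$\mathbb E[T_\tau\langle a_1,a_2\rangle]=1,\qquad\mathbb E\langle\nabla_jT_\tau,a_i\rangle=\mathbb E\langle\nabla_j\tilde T_\tau,\tilde a_i\rangle=-1 .\tag{10}$$
In particular, $s_i$ and $u_i$ are finite. Itô's isometry and Cauchy–Schwarz now give
$$\mathbb ET^2\ge\mathbb ET_{\tau_0}^2+\int_{\tau_0}^1\mathbb E|\nabla\tilde T_\tau|^2\,d\tau\ge\mathbb ET_{\tau_0}^2+\frac1k\int_{\tau_0}^1(u_1+u_2)\,d\tau .$$

To bound $\mathbb ET_{\tau_0}^2$, consider
$$N_i=\int_0^{\tau_0}\frac{\tau+s_i}k\,\langle a_i,dB^i_\tau\rangle\quad(i=1,2),\qquad N_3=\langle a_1(\tau_0),a_2(\tau_0)\rangle .$$
These variables are orthogonal, because $(N_1,a_1)$ and $(N_2,a_2)$ are independent and centered. For $i=1,2$, we have $k\,\mathbb EN_i^2=\int_0^{\tau_0}(\tau+s_i)\,d\tau$.

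Since $T_\tau$ is averaged over $S$, Gaussian integration by parts gives $\mathbb E|(\nabla_1+\nabla_2)T_\tau|^2\le\mathbb ET^2/\Lambda$. With (10), this yields
$$\frac{\mathbb E[T_{\tau_0}N_i]}{\sqrt{\mathbb EN_i^2}}\ge\sqrt{\mathbb EN_i^2}-\sqrt{\frac{v}{k\Lambda}}\qquad(i=1,2).$$
Finally, $\mathbb E[T_{\tau_0}N_3]=1$ and $\mathbb EN_3^2\le\|\mathbb E[a_1a_1^\top]\|\,\|\mathbb E[a_2a_2^\top]\|$. Bessel's inequality and (8) prove (9).

*Step 3: a rate bound.* Let $1/p_i=1/(\tau+s_i)+1/\Lambda$. Apply Lemma A.1 to $S$ and $V$, with $(U,\tilde O_\tau)$ as the conditioning variable and $m=\tilde a_2/\mathbb E|\tilde a_2|^2$. Then $|c|=\mathbb E\langle m,a_2\rangle=1$, $M=u_2/k$ and $J=k/p_1$. Writing $\gamma=\gamma_1/k$, we get
$$\frac1kI(S;V\mid U,\tilde O_\tau)\ge\frac{L(p_1/u_2)}{2\gamma_1}.\tag{11}$$

We also need the following bound, valid for $0<r\le\tau$:
$$u_2(\tau)\ge p_1(\tau)+(\tau-r)\,\gamma_1(\tau)+r+s_2(r).\tag{12}$$
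To see it, condition on $(U,\tilde O_\tau,S)$ and reveal the second component of $O$ backwards from time $\tau$ to time $r$. This is a Brownian motion. The conditional mean of $m$ and its Jacobian are martingales along it. Thus $\mathbb E|m|^2$ is the sum of three parts:

- The initial second moment is at least $1/J=p_1/k$.
- The martingale increment contributes at least $(\tau-r)\gamma_1/k$.
- The residual has expected inner product $1$ with $a_2(r)$, since the mean trace of the Jacobian is constant. Its second moment is therefore at least $(r+s_2(r))/k$.

This proves (12). Both (11) and (12) also hold with the two messages exchanged.

Now let $\mathcal H(\tau)=H(U\mid V,\tilde O_\tau)+H(V\mid U,\tilde O_\tau)$. It equals $2H(W\mid\tilde O_\tau)-H(U\mid\tilde O_\tau)-H(V\mid\tilde O_\tau)$. Each component of $\tilde O_\tau$ carries noise of variance at least $\Lambda$, so de Bruijn's identity gives $\mathcal H'/k\ge1/u_1+1/u_2-1/\Lambda$. Moreover,
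$$H(V\mid U,\tilde O_\tau)=H(V\mid O_\tau)+I(S;V\mid U,\tilde O_\tau),$$
and $\mathcal H(1)\le k\log4^b$. For every $\tau_1\in(0,1)$, it follows that
$$\log4^b+o(1)\ge\frac12\sum_i\int_0^{\tau_1}\frac{d\tau}{\tau+s_i}+\Big[\frac{L(p_1/u_2)}{2\gamma_1}+\frac{L(p_2/u_1)}{2\gamma_2}\Big]_{\tau=\tau_1}+\sum_i\int_{\tau_1}^1\frac{d\tau}{u_i}.\tag{13}$$

*Step 4: comparison with constant $s_i$.* Define $\alpha_i>0$ by
$$\int_0^{1/4}\frac{d\tau}{\tau+s_i(\tau)}=\int_0^{1/4}\frac{d\tau}{\tau+\alpha_i}.$$
The left side is finite, being $2/k$ times a conditional entropy of one message. The nondecreasing function $s_i-\alpha_i$ integrates to zero against the decreasing weight $1/((\tau+s_i)(\tau+\alpha_i))$. Hence $\int_0^{1/4}(s_i-\alpha_i)\ge0$, and $s_i\ge\alpha_i$ on $[\frac14,1]$.

Put
$$\alpha=\alpha_1+\alpha_2,\quad\ell=2\tau+\alpha,\quad d=s_1+s_2-\alpha,\quad x_i=u_i-\ell,\quad\omega=\int_{1/2}^1(x_1+x_2)\,d\tau .$$
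By (9), (12) and the monotonicity of $p_i$, the values $p_i(\frac34)$ are bounded. Therefore $p_i(\tau)\ge\tau+s_i(\min(\tau,\frac34))-o(1)$ uniformly. Taking $r=\tau$ in (12) gives
$$x_i(\tau)\ge d(\min(\tau,\tfrac34))-o(1)\quad\text{on }[\tfrac14,1],\qquad\omega\ge d(\tfrac12)-o(1).\tag{14}$$

Choose $\tau_0\in(\frac14,\frac12)$ with $d'(\tau_0)\le4d(\frac12)\le4\omega+o(1)$. Dropping the middle term of (9) gives $v+o(1)\ge\frac74+\frac32\alpha$. Thus $\alpha\le0.2$ eventually. The middle term is at least $(\tau_0+\alpha_1)(\tau_0+\alpha_2)(1-d'(\tau_0)/2)$, and the product of its first two factors is at most $0.36$. Substituting in (9) yields
$$v\ge2+2\alpha+\alpha_1\alpha_2+\frac\omega4-o(1).\tag{15}$$

Next choose $\tau_1\in[\frac12,\frac34]$ with $(x_1+x_2)(\tau_1)\le4\omega+o(1)$. For $s_i=\alpha_i$, $p_i=\tau+\alpha_i$, $u_i=\ell$ and $\gamma_i=1$, the right side of (13) equals $\log((2+\alpha)/\sqrt{\alpha_1\alpha_2})$. Up to $o(1)$, its three actual terms fall short of these reference values as follows.

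- By (14), $d\le2\omega$ on $[\frac14,\tau_1]$. The first term loses at most $\omega\int_{1/4}^{3/4}\tau^{-2}d\tau\le3\omega$.
- Taking $r=\tau_1/2$ in (12) gives $\gamma_1\le1+4x_2$. The function $t\mapsto L\big(\frac{\tau_1+\alpha_1}{\ell+t}\big)/(1+4t)$ is convex on $[0,\infty)$, with slope at zero at least $-1.4-4\log2.4>-5$. With the symmetric estimate, the second term loses at most $\frac52(x_1+x_2)\le10\omega$.
- Since $1/u_i\ge1/\ell-x_i/\ell^2$ and $\ell\ge1$, the third term loses at most $\omega$.

Let $\bar\alpha=\sqrt{\alpha_1\alpha_2}\le\alpha/2$, and recall that $4^b=2+2/s$. From (13) and (15),
$$14\omega\ge\log\frac{1+1/\bar\alpha}{1+1/s}-o(1),\qquad v\ge2+4\bar\alpha+\bar\alpha^2+\frac\omega4-o(1).$$
If $\bar\alpha\ge s$, the second inequality and (14) give $v\ge v_s-o(1)$.

If $\bar\alpha<s$, the logarithm is at least $(s-\bar\alpha)/(s(1+s))\ge499(s-\bar\alpha)$. Hence $\omega/4\ge8(s-\bar\alpha)-o(1)$, whereas $v_s-(2+4\bar\alpha+\bar\alpha^2)\le5(s-\bar\alpha)$. Again $v\ge v_s-o(1)$. ∎
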